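# A Sharp Existence Criterion for ℓ⁰ Regularization of Ill-Posed Problems Based on Vanishing Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear least squares problems in $\ell^2$ with a pure $\ell^0$ penalty are studied for operators whose range need not be closed. A condition on the operator is shown to be necessary and sufficient for the existence of minimizers for all data and all weights bounded away from zero. It implies stability and, for sparse solutions, support recovery at a linear rate. The condition is then evaluated for compactly supported orthonormal wavelets with exactly $m$ vanishing moments over a bounded domain. For deconvolution, the unweighted problem has minimizers for all data and parameters if and only if the kernel does not belong to $H^m$. This is proved for nonzero finite measures which are compactly supported in dimension one, or radial in dimension $d\ge2$. For operators with $|Ku|\asymp|u|_{H^{-s}}$ the criterion is $s\le m+d/2$. For nonzero integrable kernels in $H^\infty$, existence fails on an open set of data and parameters.

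**Keywords** $\ell^0$-optimization, existence of minimizers, ill-posed problems, wavelets, vanishing moments, deconvolution.

**MSC Classification** 49J27, 65J20, 42C40, 41A50.

## 1 Introduction

We are concerned with the solvability of

$$\min_{x\in\ell^2}J(x)=\frac12|Ax-b|^2+\beta|x|_0. \tag{1.1}$$

Here $Y$ is a real separable Hilbert space with norm $|\cdot|$, $A\in\mathcal L(\ell^2,Y)$, $b\in Y$, $\beta>0$, and $|x|_0$ is the cardinality of $\operatorname{supp}x$. The columns of $A$ are denoted by $A_i=Ae_i$.

The penalty gives no bound on the size of $x$. Ito and Kunisch [IK, Theorem 2.3] prove existence when $A$ has closed range and a finite dimensional nullspace. For ill-posed $A$ they add a quadratic term to the cost. Yet deconvolution, tomography and wavelet analysis are among the applications that motivate (1.1). We therefore ask: *for which ill-posed problems is the quadratic term actually needed?*

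The answer is not determined by the degree of ill-posedness. Let $A$ be synthesis with compactly supported orthonormal wavelets over a bounded domain in $\mathbb R^d$, followed by an operator $K$. Let the wavelet have exactly $m$ vanishing moments. We prove the following.

* Let $K$ be convolution with a finite measure $k\neq0$, which is compactly supported if $d=1$ and radial if $d\geq2$. Then (1.1) is solvable for all $b$ and $\beta$ **if and only if $k\notin H^m(\mathbb R^d)$** (Corollary 5.1).
* If $|Ku|\asymp|u|_{H^{-s}}$ with $s\ge0$, then (1.1) is solvable for all $b$ and $\beta$ if and only if $s\le m+d/2$ (Theorem 5.3).
* If $K$ is convolution with a nonzero integrable kernel in $H^\infty=\bigcap_NH^N$, such as a Gaussian, then existence fails on a nonempty open set of pairs $(b,\beta)$ (Theorem 5.4).

In the solvable cases the minimizers are stable, and sparse solutions are recovered with their exact support. The main tool is a compactness result: suitably normalized sums of boundedly many fine scale wavelets have subsequences converging to *nonzero* point multipoles, however strongly their terms cancel. For compactly supported kernels in $d\ge2$ which are neither radial nor tensor products, we obtain a necessary condition and a sufficient condition, and a gap between them remains.

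Let us review what is known. In finite dimensions minimizers always exist [N]. Lorenz [Lo] solved the problem in the singular basis and gave an example of nonexistence. He noted that an accumulation point of the columns produces such examples, and conjectured that columns of small coherence permit regularization. The lack of coercivity is discussed in [G]. In [WLMC, WLHC] a stabilizing convex term is added, and existence, stability and rates are obtained for the modified problem. Plato and Hofmann [PH] treat the pure $\ell^0$ penalty, with data in a Banach space, under an estimate $|Ax|\asymp|x|_{\ell^a}$. This estimate excludes compact operators.

These results for the pure penalty rely on bounding $x$ in terms of $Ax$, up to a diagonal scaling or a finite dimensional part. We require no such bound, and existence holds even in cases where the columns have coherence one (Remark 5.1). The related question of best $n$-term approximation from a basis is studied in [Wo].

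Several ideas have antecedents elsewhere. Coalescing terms produce derivatives in exponential approximation [B] and in low rank tensor approximation, where nonexistence also occurs on sets of positive volume [DL]. Separating wavelets by scale and position is familiar from profile decompositions [J]. The division estimate (5.3) is a variant of an argument of Malgrange [M].

The paper is organized as follows. Section 2 gives the abstract criterion. Section 3 analyzes three limits: vanishing quadratic term, $p\to0^+$, and $\beta\to0^+$. The compactness result is proved in Section 4. Section 5 contains the existence and nonexistence theorems for wavelets, and Section 6 gives examples.

## 2 Existence and Stability

A sequence $\{x^\nu\}$ in $\ell^2$ is called *escaping* if $\sup_\nu|x^\nu|_0<\infty$ and, for every $N$, we have $\operatorname{supp}x^\nu\subset[N,\infty)$ for all large $\nu$. Our condition on $A$ is:

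**(E)** If $\{x^\nu\}$ is escaping and $\{Ax^\nu\}$ is bounded, then $Ax^\nu\rightharpoonup0$.

A finitely supported $x$ is called *reduced* if the columns $A_i$, $i\in\operatorname{supp}x$, are linearly independent. If $x$ is not reduced, there is a reduced vector with the same image whose support is a proper subset of $\operatorname{supp}x$.

**Lemma 2.1.** *Assume (E). Let the $x^\nu$ be reduced, with $|x^\nu|_0$ and $|Ax^\nu|$ bounded. Then, along a subsequence, $x^\nu=v^\nu+z^\nu$, where the $v^\nu$ have a fixed finite support $S$, the sequence $\{z^\nu\}$ is escaping and vanishes on $S$, and*

$$v^\nu\to v,\qquad Az^\nu\rightharpoonup0.$$

*Proof.* List each support in increasing order. Along a subsequence the lists have the same length, and each entry is either constant or tends to infinity. Let $S$ consist of the constant entries, and let $v^\nu$ be the restriction of $x^\nu$ to $S$.

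Suppose that $t_\nu=|v^\nu|_2\to\infty$ along a subsequence. We may assume $v^\nu/t_\nu\to\hat v\ne0$. Then $A(z^\nu/t_\nu)\to-A\hat v$, and (E) yields $A\hat v=0$. This contradicts the independence of the columns indexed by $S$. Hence $\{v^\nu\}$ is bounded and has a convergent subsequence. Then $\{Az^\nu\}$ is bounded as well, and (E) applies. □

To show that (E) is the exact condition, we also admit weights:

$$\min_{x\in\ell^2}\tilde J(x)=\frac12|Ax-b|^2+\sum_{i\in\operatorname{supp}x}\beta_i,\qquad\beta_*=\inf_i\beta_i>0. \tag{2.1}$$

**Theorem 2.1.** *Problem (2.1) has a solution for all $b\in Y$ and all weights with $\beta_*>0$ if and only if (E) holds. In that case every minimizing sequence has a subsequence which converges to a minimizer $\bar x$ and whose elements have the same support as $\bar x$.*

*Proof.* Assume (E) and let $\{x^\nu\}$ be minimizing. Then $|x^\nu|_0$ and $|Ax^\nu|$ are bounded. A vector which is not reduced has cost at least $\inf\tilde J+\beta_*$, so $x^\nu$ is reduced for large $\nu$. With the decomposition of Lemma 2.1,

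$$\tilde J(x^\nu)\ge\frac12|Av^\nu-b|^2+(Av^\nu-b,Az^\nu)+\sum_{i\in S}\beta_i+\beta_*|z^\nu|_0 .$$

The inner product tends to zero. Therefore

$$\inf\tilde J\ge\tilde J(v)+\beta_*\Big(\#(S\setminus\operatorname{supp}v)+\limsup_\nu|z^\nu|_0\Big).$$

Thus $v$ is a minimizer, its support is $S$, and $z^\nu=0$ for large $\nu$.

Conversely, let (E) fail. There is an escaping sequence with $|x^\nu|_0\le n$, $|Ax^\nu|\le M$ and $Ax^\nu\rightharpoonup b\ne0$. Take this $b$ as the datum. For $t=|b|^2/M^2$ we have

$$\limsup_\nu\frac12|tAx^\nu-b|^2\le\frac12|b|^2-\frac{|b|^4}{2M^2}.$$

Fix $0<\beta<|b|^4/(2nM^2)$. The numbers $V_N=\inf\{J(x):\operatorname{supp}x\subset[N,\infty)\}$ increase to a limit $V<\frac12|b|^2$. Set

$$\beta_i=\beta+V-V_i+\frac1i .$$

Then $\tilde J(0)>V$. If $x\neq0$ and $i=\min\operatorname{supp}x$, then $\tilde J(x)\ge V_i+\beta_i-\beta>V$.

Now choose $\hat x^N$ supported in $[N,\infty)$ with $J(\hat x^N)\le V_N+1/N$. Since $|\hat x^N|_0\le(V+1)/\beta$ and $\beta_i\to\beta$, we obtain $\tilde J(\hat x^N)\to V$. Hence $\inf\tilde J=V$, and the infimum is not attained. □

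**Corollary 2.1.** *Assume (E). Then (1.1) has at least one and only finitely many solutions. If $b_\nu\to b$ and $x^\nu$ solves (1.1) with datum $b_\nu$, then a subsequence of $\{x^\nu\}$ has constant support and converges to a solution for $b$ with that support.*

*Proof.* Minimizers are reduced, so each is determined by its support. By Theorem 2.1 only finitely many supports occur. For the second claim note that $|Ax^\nu-b_\nu|\le|b_\nu|$. Hence replacing $b_\nu$ by $b$ changes the cost of $x^\nu$ by $o(1)$, and $\{x^\nu\}$ is minimizing for $b$. □

**Remark 2.1.** Theorem 2.1 contains [IK, Theorem 2.3]. If $A$ has closed range and the projection $P$ onto its nullspace has finite rank, then $|x|_2\le C|Ax|+|Px|_2$. Escaping sequences satisfy $|Px^\nu|_2=o(1)|x^\nu|_2$. If their images are bounded, they are therefore bounded and converge weakly to zero. Condition (E) is also unaffected by rescaling columns, and it holds for orthogonal columns, as in the singular basis.

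## 3 Asymptotics as $\alpha$, $p$ and $\beta\to0^+$

The limits $p\to0^+$ and $\beta\to0^+$ are treated in [IK, Theorems 2.4 and 3.1] under the assumption that $|Ax|\to\infty$ as $|x|_2\to\infty$. Condition (E) suffices, and it gives strong convergence.

We use the following known facts. For $\alpha>0$ the functional $J+\frac\alpha2|\cdot|_2^2$ has a minimizer $x_\alpha$ [WLMC]. For $0<p<1$ the functional $J_p(x)=\frac12|Ax-b|^2+\beta\sum_i|x_i|^p$ has a minimizer $x^p$ [Z]. By [IK, Corollary 2.1] its nonzero entries satisfy

$$|x^p_i|\ge\big(2\beta(1-p)/|A_i|^2\big)^{1/(2-p)}. \tag{3.1}$$

**Theorem 3.1.** *Assume (E). Every sequence $x_{\alpha_\nu}$ with $\alpha_\nu\to0^+$, and every sequence $x^{p_\nu}$ with $p_\nu\to0^+$, has a subsequence with constant support which converges to a solution of (1.1).*

*Proof.* By Theorem 2.1 it suffices to show that both sequences are minimizing for $J$. Let $x$ be finitely supported. Then $J(x_\alpha)\le J(x)+\frac\alpha2|x|_2^2$, which settles the first case. For $p\le\frac12$ the right hand side of (3.1) is at least some $c\in(0,1]$ independent of $i$ and $p$. Consequently

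$$J(x^p)\le c^{-p}J_p(x^p)\le c^{-p}J_p(x)\to J(x).\qquad\square$$

**Theorem 3.2.** *Assume (E), and let $Ax=b$ have a finitely supported solution. Then there exist $\beta_0,C>0$ with the following property. If $|b^\delta-b|\le\delta$ and $\delta^2<2\beta\le2\beta_0$, then for each solution $x$ of (1.1) with datum $b^\delta$ there is a sparsest solution $x^\dagger$ of $Ax^\dagger=b$ such that*

$$\operatorname{supp}x=\operatorname{supp}x^\dagger,\qquad|x-x^\dagger|_2\le C\delta .$$

*Proof.* Let $n$ be the number of nonzero entries of a sparsest solution. Consider any sequence with $|x^\nu|_0\le n$ and $Ax^\nu\to b$. Reduce its elements and apply Lemma 2.1. We obtain $Av=b$, so along a subsequence

$$n\le|v|_0\le\#S\le|x^\nu|_0\le n.$$

Thus $v$ is a sparsest solution and $\operatorname{supp}x^\nu=\operatorname{supp}v$.

Two consequences follow. There are only finitely many sparsest solutions, since each is reduced and hence determined by its support. Moreover there is $\gamma>0$ such that every $x$ with $|x|_0\le n$ and $|Ax-b|\le\gamma$ has the support of one of them.

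A minimizer $x$ for $b^\delta$ satisfies

$$\frac12|Ax-b^\delta|^2+\beta|x|_0\le\frac{\delta^2}2+\beta n<\beta(n+1).$$

Hence $|x|_0\le n$ and $|Ax-b|\le2\sqrt{2\beta_0(n+1)}$. For small $\beta_0$ it follows that $x$ has the support $S$ of a sparsest solution $x^\dagger$. Then $x$ is the least squares solution on $S$. So $A(x-x^\dagger)$ is the orthogonal projection of $b^\delta-b$ onto the span of the independent columns $A_i$, $i\in S$. This gives the estimate. □

## 4 Limits of Sparse Wavelet Sums

Let $\psi^0$ and $\psi^1$ be the real, compactly supported scaling function and wavelet of an orthonormal multiresolution analysis on $\mathbb R$ [D]. Recall that $\int\psi^0\neq0$. We assume that $\psi^1$ has exactly $m\ge1$ vanishing moments:

$$\int t^l\psi^1(t)\,dt=0\quad(0\le l<m),\qquad\int t^m\psi^1(t)\,dt\ne0.$$

For $\varepsilon\in\{0,1\}^d$ put $\psi^\varepsilon(t)=\prod_r\psi^{\varepsilon_r}(t_r)$. By a *wavelet* we mean a function

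$$2^{jd/2}\psi^\varepsilon(2^jt-l),\qquad\varepsilon\ne0,\quad j\ge0,\quad l\in\mathbb Z^d .$$

It has type $\varepsilon$, level $j$, width $2^{-j}$ and position $2^{-j}l$. Together with the integer translates of $\psi^{(0,\dots,0)}$, the wavelets form an orthonormal basis of $L^2(\mathbb R^d)$.

Let $I_m$ be the ideal of real polynomials generated by $\xi_1^m,\dots,\xi_d^m$. A *multipole* is a distribution

$$T=\sum_{a\in F}P_a(\partial)\delta_a,\qquad F\subset\mathbb R^d\text{ finite},\quad P_a\in I_m. \tag{4.1}$$

For distributions supported in a fixed compact set, convergence means convergence on every $f\in C^\infty(\mathbb R^d)$.

**Proposition 4.1.** *Let each $u_\nu\ne0$ be a linear combination of at most $n$ wavelets. Suppose that their positions remain bounded and that the smallest level in $u_\nu$ tends to infinity. Then, along a subsequence, there are $c_\nu>0$ such that $c_\nu u_\nu$ converges to a nonzero multipole.*

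*Proof.* We use induction on $n$ and pass to subsequences without further mention.

Consider any sequence of sums of exactly $n$ wavelets with nonzero coefficients and bounded positions. We may arrange that each of the $n$ wavelets either does not depend on $\nu$, or has level tending to infinity and a convergent position. We call the sequence *separated* if at least one wavelet is constant, or if there are at least two different limit positions.

(i) Assume the proposition for fewer than $n$ terms; for $n=1$ this is void. We claim that a separated sequence $U_\nu$ of $n$-term sums has positive multiples converging to a nonzero distribution.

Write $U_\nu=w_\nu+\sum_az_{\nu,a}$. Here $w_\nu$ collects the constant wavelets, if there are any, and $z_{\nu,a}$ collects the other wavelets whose positions tend to $a$. Each $z_{\nu,a}$ has fewer than $n$ terms. Hence there are $t_{\nu,a}>0$ with $z_{\nu,a}/t_{\nu,a}\to T_a\ne0$, and $T_a$ is supported in $\{a\}$. By finite dimensionality there are also $t_{\nu,*}>0$ with $w_\nu/t_{\nu,*}\to w\neq0$ in $L^2$.

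Divide $U_\nu$ by the largest of these factors. The limit is a nontrivial linear combination of $w$ and the $T_a$. A nonzero $L^2$ function and nonzero distributions supported at distinct points are linearly independent, so the limit is not zero.

(ii) Now let $u_\nu$ be as in the statement, with exactly $n$ terms. If it is separated, (i) provides a nonzero limit. Otherwise all positions tend to one point $a$, and we magnify the cluster.

Let $\rho_\nu$ be the maximum of the $n$ widths and of the mutual distances of the positions. Then $\rho_\nu\to0$. Choose a power of two $h_\nu$ with $h_\nu/2<\rho_\nu\le h_\nu$, and a point $a_\nu\in h_\nu\mathbb Z^d$ nearest to the position of the first wavelet. Set

$$U_\nu(t)=u_\nu(a_\nu+h_\nu t).$$

Every width in $u_\nu$ is at most $h_\nu$, so $a_\nu$ lies on the grid of every level that occurs. Therefore $U_\nu$ is again a sum of $n$ wavelets, with bounded positions. The maximum of its widths and mutual distances exceeds $\frac12$, so it is separated. By (i), $c_\nu U_\nu\to U\ne0$ for suitable $c_\nu>0$.

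Since $U$ has compact support, some moment $\langle U,t^\gamma\rangle$ is nonzero. Put $q=|\gamma|$. For $f\in C^\infty$ write

$$f(a_\nu+h_\nu t)=\sum_{|\sigma|\le q}\frac{h_\nu^{|\sigma|}}{\sigma!}\,\partial^\sigma f(a_\nu)\,t^\sigma+R_\nu(t).$$

On compact sets, $R_\nu$ and each of its derivatives are $O(h_\nu^{q+1})$. By the uniform boundedness principle, the functionals $c_\nu U_\nu$ are bounded by a single seminorm of $C^\infty$. Consequently

$$c_\nu h_\nu^{-d}\langle u_\nu,f\rangle=\sum_{|\sigma|\le q}\mu_{\nu,\sigma}\,\partial^\sigma f(a_\nu)+O(h_\nu^{q+1}),\qquad\mu_{\nu,\sigma}=\frac{h_\nu^{|\sigma|}}{\sigma!}\langle c_\nu U_\nu,t^\sigma\rangle .$$

The choice of $\gamma$ gives $M_\nu=\max_{|\sigma|\le q}|\mu_{\nu,\sigma}|\ge c\,h_\nu^q$ for large $\nu$, with $c>0$. After division by $M_\nu$ the remainder tends to zero. The right hand side then converges to $\sum_\sigma\mu_\sigma\partial^\sigma f(a)$ with $\max_\sigma|\mu_\sigma|=1$. This is again a nonzero limit.

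(iii) In both cases the limit $T$ is supported in the finite set $F$ of limit positions. It is therefore a finite combination of derivatives of Dirac measures. Let $a\in F$, and let $\sigma$ satisfy $\sigma_r<m$ for all $r$. Choose $f$ equal to $(t-a)^\sigma$ near $a$ and to zero near the other points of $F$. The vanishing moments give $\langle u_\nu,f\rangle=0$ for large $\nu$. Hence $\partial^\sigma\delta_a$ does not occur in $T$, and $T$ has the form (4.1). □

## 5 Existence and Nonexistence in Wavelet Bases

Fix a nonempty bounded open set $\Omega\subset\mathbb R^d$. Let $\psi_1,\psi_2,\dots$ enumerate the basis functions of Section 4 whose supports meet $\Omega$. Their supports lie in a compact subset of an open ball $\mathcal B$. Each level contains finitely many of them, so the level of $\psi_i$ tends to infinity with $i$. Throughout this section

$$A=KW,\qquad Wx=\sum_ix_i\psi_i,\qquad K\in\mathcal L(L^2(\mathcal B),Y).$$

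### 5.1 General criteria

We shall use the following assumption:

**(K)** There is a dense subspace $Y_0\subset Y$ with $K^*Y_0\subset C^\infty(\mathcal B)$.

Let $T$ be a distribution with compact support in $\mathcal B$. We say that $K$ *maps $T$ into $Y$* if there is $y\in Y$ with $\langle T,K^*g\rangle=(y,g)$ for all $g\in Y_0$.

**Theorem 5.1.** *Assume (K). If $K$ maps no nonzero multipole supported in $\overline\Omega$ into $Y$, then (E) holds.*

*Proof.* Otherwise there is an escaping sequence with $Ax^\nu\rightharpoonup y\ne0$. By Proposition 4.1 we may assume that $c_\nu Wx^\nu\to T$, where $T$ is a nonzero multipole supported in $\overline\Omega$. For $g\in Y_0$ we have

$$c_\nu(Ax^\nu,g)=\langle c_\nu Wx^\nu,K^*g\rangle\to\langle T,K^*g\rangle .$$

Choosing $g$ with $(y,g)\ne0$ shows that $c_\nu$ has a finite limit $c$. Then $\langle T,K^*g\rangle=(cy,g)$ for all $g\in Y_0$, which is excluded. □

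For nonexistence we use the observation from [Lo, Section 5.2].

**Lemma 5.1.** *Let $b$ be a limit of multiples of columns, but not itself a multiple of a column. Then (1.1) has no solution for $0<\beta<\frac12|b|^2$.*

*Proof.* We have $\inf J\le\beta$. But $J(x)>\beta$ in each of the cases $|x|_0=0$, $|x|_0=1$ and $|x|_0\ge2$. □

### 5.2 Convolution operators

Let $Y=L^2(\mathbb R^d)$ and $Ku=k*u$. Here $k\ne0$ is a real tempered distribution whose Fourier transform $\kappa=\hat k$ is bounded, for instance a finite measure. Assumption (K) holds with the band-limited functions as $Y_0$. Moreover $K$ maps $T$ into $Y$ if and only if $\kappa\hat T\in L^2$.

A nonzero entire function cannot vanish on a subset of $\mathbb R^d$ of positive measure. Thus, for compactly supported $T$,

$$\kappa\hat T=0\ \text{ a.e.}\quad\Longrightarrow\quad T=0. \tag{5.1}$$

By the moment conditions, $\psi^\varepsilon$ is a nonzero multiple of a translate of $\partial^{m\varepsilon}\theta_\varepsilon$. Here $\theta_\varepsilon\in L^2$ has compact support, integral one and vanishing first moments. For $a\in\mathbb R^d$ and $h\ge0$ define $T_\varepsilon(a,h)$ by

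$$\widehat{T_\varepsilon(a,h)}(\xi)=(i\xi)^{m\varepsilon}e^{-ia\cdot\xi}\,\hat\theta_\varepsilon(h\xi). \tag{5.2}$$

A wavelet of type $\varepsilon$ and width $h$ is a nonzero multiple of $T_\varepsilon(a,h)$, with $a$ at distance $O(h)$ from its position. Also $T_\varepsilon(a,0)=\partial^{m\varepsilon}\delta_a$.

**Theorem 5.2.**

*(a) If $\partial_r^mk\in L^2$ for some $r\in\{1,\dots,d\}$, then there is $b$ such that (1.1) has no solution for all sufficiently small $\beta$.*

*(b) If $k$ has compact support and $P(\partial)k\notin L^2$ for all nonzero $P\in I_m$, then (E) holds.*

*(c) If $d\ge2$, $k$ is radial and $k\notin H^m$, then (E) holds.*

*Proof.* (a) Let $\varepsilon$ be the $r$-th unit vector and $a\in\Omega$. Choose wavelets of type $\varepsilon$ with parameters $(a_\nu,h_\nu)\to(a,0)$. Since $\hat\theta_\varepsilon$ is bounded and $\xi_r^m\kappa\in L^2$, dominated convergence gives

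$$KT_\varepsilon(a_\nu,h_\nu)\to b=\partial_r^mk(\cdot-a)\quad\text{in }L^2.$$

By (5.1), $b$ is not a multiple of a column. Now apply Lemma 5.1.

For (b) and (c) we verify the hypothesis of Theorem 5.1. Suppose that $T\ne0$ has the form (4.1) and that $\kappa\hat T\in L^2$. We have $\hat T(\xi)=\sum_aP_a(i\xi)e^{-ia\cdot\xi}$. Let $L\ge m$ be the largest degree of the $P_a$, and let $P_a^L$ be their homogeneous parts of degree $L$.

(b) Let $V$ be the space of entire functions on $\mathbb C^d$ with basis $z^\sigma e^{-ia\cdot z}$, where $a\in F$ and $|\sigma|\le L$. Let $\|f\|$ be the largest modulus of a coefficient of $f\in V$. We claim that

$$\|f\|\,|\Phi(0)|\le C\max_{|z|\le1}|f(z)\Phi(z)|\qquad\text{for all }f\in V\text{ and all entire }\Phi. \tag{5.3}$$

Indeed, let $\|f\|=1$. In a complex line through the origin on which $f$ does not vanish identically, there is a circle with center $0$ and radius at most one on which $f$ has no zero. All elements of $V$ near $f$ are uniformly bounded away from zero on this circle. For them, (5.3) follows from the maximum principle applied to $\Phi$. Compactness of the unit sphere of $V$ proves the claim.

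The function $g=k*T$ belongs to $L^2$ and has compact support. Thus $\hat g=\kappa\hat T$ is an identity between entire functions. For $\xi\in\mathbb R^d$ apply (5.3) to $f=\hat T(\xi+\cdot)$ and $\Phi=\kappa(\xi+\cdot)$. Since $\|f\|\ge|P_a(i\xi)|$, the mean value inequality yields

$$|P_a(i\xi)\kappa(\xi)|^2\le C\max_{|z|\le1}|\hat g(\xi+z)|^2\le C'\int_{|z|\le2}|\hat g(\xi+z)|^2\,dV(z),$$

where $dV$ is Lebesgue measure on $\mathbb C^d$. By Plancherel's theorem,

$$\int_{\mathbb R^d}|\hat g(\xi+z)|^2d\xi=(2\pi)^d\int|g(t)|^2e^{2\operatorname{Im}z\cdot t}dt,$$

and this is bounded for $|z|\le2$. Hence $P_a(\partial)k\in L^2$ for every $a\in F$, contrary to the assumption.

(c) As $R\to\infty$,

$$R^{-2L}\int_{\mathbb S^{d-1}}|\hat T(R\omega)|^2d\omega\to\sum_a\int_{\mathbb S^{d-1}}|P^L_a(\omega)|^2d\omega>0.$$

The mixed terms vanish in the limit by the Riemann–Lebesgue lemma. It applies because, for $d\ge2$ and $a\neq a'$, the image of surface measure under $\omega\mapsto(a-a')\cdot\omega$ is absolutely continuous. Since $\kappa$ is radial and bounded, integration in polar coordinates gives $(1+|\xi|)^L\kappa\in L^2$. Thus $k\in H^m$, a contradiction. □

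**Corollary 5.1.** *Suppose that $k$ is a tensor product of $d\ge1$ compactly supported finite measures on $\mathbb R$, or that $d\ge2$ and $k$ is radial. Then the following are equivalent:*

1. *Problem (1.1) has a solution for all $b\in L^2(\mathbb R^d)$ and all $\beta>0$.*
2. *Condition (E) holds.*
3. *$\partial_r^mk\notin L^2$ for every $r=1,\dots,d$.*

*For $d=1$, and in the radial case, the third condition says that $k\notin H^m$.*

*Proof.* Theorem 2.1 gives $2\Rightarrow1$, and Theorem 5.2(a) gives $1\Rightarrow3$. In the radial case $3\Rightarrow2$ is Theorem 5.2(c).

Now let $\kappa=\prod_r\kappa_r(\xi_r)$, and suppose that $P(\partial)k\in L^2$ for some nonzero $P\in I_m$. Let $L_r$ be the degree of $P$ in $\xi_r$. By Fubini's theorem and the boundedness of $\kappa_r$, we have $(1+|\xi_r|)^{L_r}\kappa_r\in L^2(\mathbb R)$ for every $r$. Some $L_r$ is at least $m$, and then $\partial_r^mk\in L^2$. Hence condition 3 implies the hypothesis of Theorem 5.2(b). □

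### 5.3 Finitely smoothing operators

**Theorem 5.3.** *Let $K\in\mathcal L(L^2(\mathcal B),Y)$ satisfy, for some $s\ge0$ and $c,C>0$,*

$$c\,|u|_{H^{-s}(\mathbb R^d)}\le|Ku|\le C\,|u|_{H^{-s}(\mathbb R^d)}\qquad\text{for all }u\in L^2(\mathcal B),$$

*where $u$ is extended by zero. Then (1.1) has a solution for all $b$ and $\beta$ if and only if $s\le m+d/2$. In that case (E) holds.*

*Proof.* Let $K_s$ be the convolution operator with symbol $\kappa_s=(1+|\xi|^2)^{-s/2}$. The map $K_sWx\mapsto KWx$ extends to an isomorphism between the closures of the two ranges. It preserves both (E) and the hypothesis of Lemma 5.1. So we may assume $K=K_s$.

If $s>m+d/2$, then $\xi_1^m\kappa_s\in L^2$, and the proof of Theorem 5.2(a) applies. Let $s\le m+d/2$, and let $T$ be a nonzero multipole of degree $L\ge m$. By the Riemann–Lebesgue lemma,

$$R^{-2L}\int_{1\le|\eta|\le2}|\hat T(R\eta)|^2d\eta\to\sum_a\int_{1\le|\eta|\le2}|P_a^L(\eta)|^2d\eta>0 .$$

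For large $R$ the integral of $|\kappa_s\hat T|^2$ over $R\le|\xi|\le2R$ is therefore at least $c'R^{2L+d-2s}\ge c'>0$. Hence $\kappa_s\hat T\notin L^2$, and Theorem 5.1 gives (E). □

**Remark 5.1.** At the endpoint $s=m+d/2$ the normalized columns have coherence one. Take $K=K_s$ and $\varepsilon=(1,0,\dots,0)$. Then $|KT_\varepsilon(a,h)|\to\infty$ as $h\to0$, by Fatou's lemma. For $|a-a'|=O(h)$, the substitution $\eta=h\xi$ gives

$$|KT_\varepsilon(a,h)-KT_\varepsilon(a',h/2)|^2\le C\int|\eta|^{-d}\big|\hat\theta_\varepsilon(\eta)-e^{-i(a'-a)\cdot\eta/h}\hat\theta_\varepsilon(\eta/2)\big|^2d\eta=O(1).$$

Thus neighboring columns on consecutive levels become parallel. No diagonal scaling makes $A$ bounded and bounded below, even on vectors with two nonzero entries. Nevertheless minimizers exist and are stable.

### 5.4 Nonexistence on an open set

The data in Theorem 5.2(a) are special. For smooth kernels, the failure of existence persists under perturbation.

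**Theorem 5.4.** *Let $K$ be as in Section 5.2, with $k\in H^N$ for all $N$. Then there is a nonempty open subset of $L^2(\mathbb R^d)\times(0,\infty)$ such that (1.1) has no solution for any $(b,\beta)$ in it.*

*Proof.* By (5.1) and (5.2), the vectors $D_\varepsilon(a,h)=KT_\varepsilon(a,h)/|KT_\varepsilon(a,h)|$ are well defined and depend smoothly on $(a,h)$. Let $\mathcal D=\{\pm A_i/|A_i|\}$. Its closure $\overline{\mathcal D}$ is compact. It consists of $\mathcal D$ and the vectors $\pm D_\varepsilon(a,0)$ with $\varepsilon\neq0$ and $a\in\overline\Omega$.

Fix $\varepsilon=(1,0,\dots,0)$ and $a_0\in\Omega$. Write $D=D_\varepsilon$ and $y_0=D(a_0,0)$. By (5.1) and compactness, the elements of $\overline{\mathcal D}$ close to $y_0$ have the form $D(a,h)$ with $(a,h)$ close to $(a_0,0)$. Such an element belongs to $\mathcal D$ exactly when $h>0$.

The entire function $\hat\theta_\varepsilon$ is not constant, and its gradient vanishes at zero. Hence $\hat\theta_\varepsilon(\xi)=1+Q(i\xi)+O(|\xi|^{q+1})$ for a real homogeneous polynomial $Q\ne0$ of degree $q\ge2$. It follows that, uniformly in $a$,

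$$D(a,h)=D(a,0)+h^qG(a)+O(h^{q+1}), \tag{5.4}$$

where $G(a)$ is the component of $Q(\partial)D(a,0)$ orthogonal to $D(a,0)$.

By (5.1) the vectors $y_0,\partial_1y_0,\dots,\partial_dy_0,Q(\partial)y_0$ are linearly independent. Choose $w$ orthogonal to $y_0,\partial_1y_0,\dots,\partial_dy_0$ with $(w,G(a_0))=-1$. We claim that

$$(w,y-y_0)\le C|y-y_0|^2\qquad\text{for all }y\in\overline{\mathcal D}. \tag{5.5}$$

It suffices to consider $y=D(a,h)$ near $y_0$. Put $\tau=|a-a_0|$. Since $D(a,0)$ is a translate of $y_0$, we have

$$|D(a,0)-y_0|\ge c\tau,\qquad|(w,D(a,0)-y_0)|\le C\tau^2.$$

By (5.4), $\tau\le C(|y-y_0|+h^q)$, and therefore

$$(w,y-y_0)\le C\tau^2-\tfrac12h^q\le C'|y-y_0|^2+C'h^{2q}-\tfrac12h^q .$$

This proves (5.5), since $h$ is small.

Set $b_0=y_0+\eta w$ with small $\eta>0$. By (5.5),

$$(b_0,y-y_0)\le\big(C\eta-\tfrac12\big)|y-y_0|^2\qquad\text{on }\overline{\mathcal D}.$$

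So $y_0$ is the only maximizer of $(b_0,\cdot)$ on $\overline{\mathcal D}$. Moreover $(b_0,G(a_0))=-\eta$.

If $b$ is sufficiently close to $b_0$, every maximizer of $(b,\cdot)$ on $\overline{\mathcal D}$ is close to $y_0$. It thus equals $D(a,h)$ with $a\in\Omega$, $(b,G(a))\le-\eta/2$ and $h$ small. If $h>0$, then (5.4) gives $(b,D(a,h))<(b,D(a,0))$, which is impossible. Hence $S(b)=\sup_{y\in\mathcal D}(b,y)$ is not attained.

The infimum of $J$ over $|x|_0=1$ equals $\frac12(|b|^2-S(b)^2)+\beta$, and it is not attained either. For $\eta$ small, $b$ near $b_0$ and $\beta$ near $\frac14$, this value is close to $\frac14$. All other $x$ satisfy $J(x)\ge\min(\frac12|b|^2,2\beta)$, which is close to $\frac12$. □

## 6 Examples

In each example the unknown is expanded in the wavelets of Section 5. Whenever existence is asserted below, (E) holds, so Corollary 2.1 and Theorems 3.1 and 3.2 apply as well.

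### 6.1 Deblurring

For $d=1$ let $k$ be the B-spline of order $n$, that is, the convolution of $n$ copies of a box function. Then $k\in H^m$ exactly when $m<n$. Thus (1.1) is always solvable if and only if $m\ge n$. Haar wavelets suffice for the box kernel, but the hat kernel requires two vanishing moments.

For $d=2$, out-of-focus blur has the indicator function of a disc as its kernel. This is not in $H^1$, so minimizers exist for every $m$. The same holds for uniform motion blur along a segment with any direction $v$. There $\kappa$ depends only on $v\cdot\xi$, so no nonzero polynomial multiple of $\kappa$ is in $L^2$, and Theorem 5.2(b) applies. For Gaussian blur, existence fails on an open set for every $m$.

The solution operator $(I-\Delta)^{-1}$ on $\mathbb R^d$ has $s=2$ in Theorem 5.3. With Haar wavelets, the corresponding inverse source problem is always solvable if and only if $d\ge2$.

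### 6.2 Tomography

Let $d\ge2$, and let $K$ be the Radon transform with values in $L^2(\mathbb S^{d-1}\times\mathbb R,\mu\otimes d\tau)$, where $\mu$ is any finite measure on the directions. This includes limited angle and sparse angle data.

Here (E) can be checked directly. Along a subsequence, the supports of an escaping sequence $Wx^\nu$ shrink to a finite set $F$. Any weak limit of $KWx^\nu$ is then supported in the null set $\{(\omega,\tau):\tau\in\omega\cdot F\}$, and so it vanishes. The severely ill-posed limited angle problem therefore needs no quadratic term.

### 6.3 A control problem

Consider a continuous time version, with one control, of the heat equation example in [IK, Section 6.1]:

$$Ku=\int_0^1e^{(1-t)\Delta}\chi\,u(t)\,dt\in L^2(0,1).$$

Here $\Delta$ is the Dirichlet Laplacian, $\chi$ is the indicator function of a subinterval, and $u$ is expanded in wavelets in time with $\Omega=(0,1)$.

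The map $t\mapsto e^{(1-t)\Delta}\chi$ is smooth for $t<1$. By (5.2), each $b_a=\Delta^me^{(1-a)\Delta}\chi$ with $a\in(0,1)$ is therefore a limit of multiples of columns. Since $\chi$ has at least two nonzero sine coefficients, the $b_a$ span pairwise different lines. Only countably many of these lines are spanned by columns. By Lemma 5.1, for all other targets $b_a$ there is no optimal control when $\beta$ is small, whatever the number of vanishing moments. In this example a stabilizing term is needed.
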